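\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf 1}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hw}{\widehat w}
\newcommand{\hP}{\widehat P}
\newcommand{\hA}{\widehat A}
\newcommand{\tf}{\widetilde f}
\newcommand{\avg}{\operatorname{avg}_t}

\begin{document}

\title{Beta-Sorted Portfolios:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When assets are sorted on estimated factor exposures, the noise in the estimates helps to decide which assets a portfolio holds. Cattaneo, Crump, Feng and Wang prove that the resulting estimator of average conditional expected returns is nevertheless asymptotically normal, at one rate when the exposure is zero and at a slower rate otherwise. We give a short, self-contained proof of their theorem. It covers both rates, any number of factors and any polynomial degree in either step, with the same centering and variances and fewer rate restrictions. A change of variables bounds the effect of selecting on noise, and Doob's inequality handles the random breakpoints.
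\end{abstract}

\section{Introduction}

A common way to ask whether a risk factor is priced is to estimate each asset's beta from its last $H$ returns, group the assets by quantiles of these estimates, and average the subsequent portfolio returns over time. \citet{CCFW}, henceforth CCFW, supply the limit theory for this procedure. Their central result, Theorem~4.1, concerns $n$ assets, $T$ dates, $d$ factors and about $J$ groups per factor. The estimator is asymptotically normal at rate $\sqrt T$ at a fixed nonzero exposure, and at rate $\sqrt{nT/J^d}$ at the origin.

The difficulty is that the first-step noise $v$ enters twice. It is an error in the regressor, and through $\beta+v$ it determines membership in a portfolio $P$ whose edges are themselves estimated. CCFW treat the $H$ shocks that make up $v$ individually. They use leave-one-out and leave-two-out expansions, bounds on three derivatives of the associated densities, and a tiling of the support that depends on whether $J$ exceeds $\sqrt H$. Entropy bounds and truncation then make the estimates uniform over portfolios and dates.

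Our proof replaces these steps with three observations. First, $v$ can be kept whole. Ignore the first-step bias for a moment, and let $h$ be the Lipschitz density of $\beta$. Since $v$ is centered and independent of $\beta$,
\begin{equation}\label{eq:idea}
\E\big[v\,\I_P(\beta+v)\big]=\int_P\E\big[v\{h(z-v)-h(z)\}\big]\,dz=O(|P|/H),
\end{equation}
however small $P$ is. Second, portfolios are boxes, so a supremum over them is controlled by applying Doob's inequality once in each coordinate. Third, the estimator is a time average. Its remainders therefore need only a moment bound at each date, and no uniform rate for the estimated betas is required.

The closest work is CCFW, whose proof is the only other one we know. We keep their reference partition, their separation of a moving cell from a moving regressor, their use of Fourier inversion and boundary strips, and their two concluding central limit arguments. None of their lemmas is assumed. Sorts on observed characteristics, where the present difficulty does not arise, are studied by \citet{CCFS}.

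The argument also draws on the measurement error literature. Equation~\eqref{eq:idea} is a small-variance expansion of the kind used by \citet{Chesher} and \citet{JW}, and the quantity it bounds is the selection bias discussed by \citet{Efron}. The maximal inequality for multi-indexed sums goes back to \citet{Wichura}, and we localize it in the manner of \citet{KP}. The treatment of dependent factors follows \citet{McLeish} and \citet{Hansen}. Our contribution is to show that these familiar devices yield the full theorem.

All proofs are in the appendices. Limits are taken as $n,T\to\infty$. Positive constants $c,C$ may change between lines and do not depend on $i,t,n,T$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the volume of a set, $\|\cdot\|_p$ for the $L_p$ norm, and $\avg$ for the average over $t=H+1,\dots,T$. A box is a product of intervals that are closed on the left and open on the right, with infinite endpoints allowed.

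\section{Model setup}

\subsection{Returns}

At date $t\le T$ there are $n_t$ assets, $cn\le n_t\le n$, with returns
\begin{equation}
R_{it}=\alpha_{it}+\beta_{it}^\top f_t+\varepsilon_{it}=M_t(\beta_{it})+\varepsilon_{it},
\qquad M_t(z)=\mu_t(z)+z^\top\tf_t .
\end{equation}
The betas lie in a compact set $\mathcal B\subset\R^d$. Let $\mathcal F_t$ be all information at date $t$, and let $\mathcal G_t\subset\mathcal F_t$ be the information common to all assets, including the factors. The function $\mu_t$ is $\mathcal G_{t-1}$-measurable, and $\tf_t=f_t-\E[f_t\mid\mathcal G_{t-1}]$. Both $\tf_t$ and $\varepsilon_{it}$ have mean zero given $\mathcal F_{t-1}$. The target at an exposure $x$ is $\bar\mu_T(x)=\avg\mu_t(x)$.

\subsection{The two-step estimator}

At each date $t>H$, the researcher forms estimates $\hb_{it}$ and a partition into cells, both $\mathcal F_{t-1}$-measurable. Let $\hP_t$ be the cell containing $x$. Returns of the assets in this cell are regressed on a polynomial of degree $\mathfrak q\ge0$ in $\hb_{it}$, and the fitted values at $x$ are averaged over time. The fit does not depend on the polynomial basis, so we use the vector $r(z)$ of monomials of degree at most $\mathfrak q$ in $J(z-x)$. With $m=n/J^d$, the estimator is $\widehat\mu(x)=\avg\sum_i\hw_{it}R_{it}$, where
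\begin{equation}\label{eq:weights}
\hw_{it}=\frac1m\,r(x)^\top\widehat\Gamma_t^{-1}(r\I_{\hP_t})(\hb_{it}),
\qquad
\widehat\Gamma_t=\frac1m\sum_i(rr^\top\I_{\hP_t})(\hb_{it}).
\end{equation}
These weights reproduce polynomials of degree at most $\mathfrak q$. For $\mathfrak q=0$ they give the equally weighted portfolio.

\section{Consistency}

We begin with Theorem~3.1 of CCFW, which needs no structure on either step.

\begin{theorem}\label{thm:cons}
Let $\mathfrak q=0$ and $\limsup H/T<1$. Given $\mathcal F_{t-1}$, let the $\varepsilon_{it}$ be independent over $i$, and let $\varepsilon_{it}$ and $\tf_t$ have uniformly bounded moments of some order $q>2$. Suppose that the cells cover $\mathcal B$, and that $\max_{i,t}|\hb_{it}-\beta_{it}|$ and the largest cell diameter are $o_\P(1)$. Suppose also that, with probability approaching one, every cell holds at least $n_{\min}$ assets, where $n^{2/q}/n_{\min}\to0$. Then $\sup_{x\in\mathcal B}|\widehat\mu(x)-\bar\mu_T(x)|=o_\P(1)$.
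\end{theorem}

The condition on $n_{\min}$ follows from their requirement $(nT)^{2/q}\log(nT)=O(n_{\min})$.

\section{Inference}

\subsection{Rolling windows and quantile portfolios}

The assumptions below are all imposed by CCFW for their Theorem~4.1. Write $\varepsilon_{it}=\varsigma_{it}\eta_{it}$ and $\bar f_t=(1,f_t^\top)^\top$. There are four filtrations, $\mathcal G_t\subset\mathcal D_t\subset\mathcal E_t\subset\mathcal F_t$. The second adds the scales $\varsigma_{is}$, $s\le t$, to the first. The third adds asset-specific variables that drive the coefficients, and the fourth adds the shocks $\eta_{is}$, $s\le t$.

\begin{assumption}[DGP]\label{a:dgp}
For some $q>2(d+3)$, $q'>q$ and $s_\mu\ge2$, the following hold uniformly.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mathcal B$ is a rectangle with $0$ in its interior. The $C^2$ and H\"older-$s_\mu$ norms of $\mu_t$ on $\mathcal B$ are bounded.
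\item $c\le\varsigma_{it}\le C$. The $\eta_{it}$ are i.i.d.\ and independent of $\mathcal E_\infty$. They have mean $0$, variance $1$, a finite $q$th moment, and a density with an integrable weak derivative.
\item $(\alpha_{it},\beta_{it})$ is $\mathcal E_{t-1}$-measurable. Given $\mathcal D_{t-1}$, the histories $(\alpha_{is},\beta_{is})_{s\le t}$ are independent over $i$, and $\beta_{it}$ has a density that is $C$-Lipschitz on $\mathcal B$ with values in $[c,C]$ there.
\item $\E[\bar f_t\bar f_t^\top]\succeq cI$, $\|f_t\|_{q'}\le C$ and $\max_t\E[|\tf_t|^4\mid\mathcal F_{t-1}]=O_\P(1)$. The matrix $\avg\operatorname{Var}(f_t\mid\mathcal G_{t-1})$ has a nonrandom, positive definite probability limit. For some $\rho<1$ and a stationary sequence $(\xi_t)$ with strong mixing coefficients at most $C\rho^k$ at lag $k$,
\[
\big\|f_t-\E[f_t\mid\xi_{t-k},\dots,\xi_{t+k}]\big\|_{q'}\le C\rho^k .
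\]
\end{enumerate}
\end{assumption}

The first step is a local polynomial regression of order $\mathfrak p\ge0$ with kernel $K$. As in CCFW, the assets sorted at date $t$ are observed throughout the preceding window. Put $\ell(y)=(1,y,\dots,y^{\mathfrak p})^\top$, $K_s=K(s/H)$ and $X_{ts}=\ell(s/H)\otimes\bar f_{t-s}$, and let $S$ select the coordinates for which $SX_{ts}=f_{t-s}$. Define
\[
\hA_t=\frac1H\sum_{s=1}^HK_sX_{ts}X_{ts}^\top,\qquad A_t=\E\hA_t,\qquad
U_{it}=\frac1H\sum_{s=1}^HK_sX_{ts}\varepsilon_{i,t-s}.
\]
The estimated beta is
\[
\hb_{it}=S\hA_t^{-1}\frac1H\sum_{s=1}^HK_sX_{ts}R_{i,t-s}=\beta_{it}+b_{it}+v_{it},
\qquad v_{it}=S\hA_t^{-1}U_{it}.
\]
This defines the bias $b_{it}$, a function of past factors and of asset $i$'s coefficient history.

\begin{assumption}[First step]\label{a:fs}
$H\to\infty$ and $H/T\to0$. The kernel $K\ge0$ is Lipschitz on $[0,1]$, and $\int_0^1K\ell\ell^\top$ is positive definite. For a deterministic $\mathsf B=o(H^{-1/2})$, the probabilities $\pi_t=\P(\max_{i,s}|b_{is}|>\mathsf B\mid\mathcal D_{t-1})$ satisfy
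\[
\max_{H<t\le T}\pi_t=O_\P\big(H^{-(d-1)/2}\theta\big),\qquad\text{where }\theta=\mathsf B+1/H .
\]
\end{assumption}

\begin{assumption}[Partition]\label{a:pa}
The cells are products of marginal intervals. In each coordinate the breakpoints are zero, the sample extremes, the $j/J^-$ empirical quantiles of the negative estimates $(0<j<J^-)$, and the $j/J^+$ empirical quantiles of the nonnegative estimates $(0<j<J^+)$. An interior breakpoint belongs to the interval on its right. The integers $J^\pm$ may vary with the date and coordinate, with $cJ\le J^\pm\le CJ$ and $J\to\infty$.
\end{assumption}

\subsection{Asymptotic normality}

The variance has a factor component and an idiosyncratic component. The first is
\[
\Sigma_f(x)=\frac1{T-H}\avg x^\top\operatorname{Var}(f_t\mid\mathcal G_{t-1})\,x .
\]
The second is defined through a \emph{reference partition}. This is built as in Assumption~\ref{a:pa} from the distribution $n_t^{-1}\sum_i\P(\hb_{it}\in\cdot\mid\mathcal D_{t-1})$, with outer breakpoints $\pm\infty$. Let $P_t$ be the reference cell with the same ranks as $\hP_t$, and let $x_t$ have the same relative position in $P_t$, coordinate by coordinate, as $x$ has in $\hP_t$. Set
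\[
w_{it}=\frac1m\,r(x_t)^\top\Gamma_t(P_t)^{-1}(r\I_{P_t})(\beta_{it}),
\qquad
\Gamma_t(P)=\frac1m\sum_i\E\big[(rr^\top\I_P)(\hb_{it})\mid\mathcal D_{t-1}\big].
\]
Define $W_{it}$ by collecting the coefficient of each shock in
\begin{equation}\label{eq:lead}
\avg\sum_iw_{it}\big\{\varepsilon_{it}-\nabla\mu_t(\beta_{it})^\top SA_t^{-1}U_{it}\big\}
=\frac1{T-H}\sum_{t=1}^T\sum_iW_{it}\varepsilon_{it},
\end{equation}
and put $\Sigma_\varepsilon(x)=(T-H)^{-2}\sum_{i,t}\varsigma_{it}^2W_{it}^2$. This is the $\Sigma_\varepsilon$ of CCFW, written in the basis $r$. When $x=0$, both cells have the origin as their lower corner. Then $x_t=0$, the cell $P_t$ is $\mathcal D_{t-1}$-measurable, and all $w_{it}$ and $W_{it}$ are $\mathcal E_\infty$-measurable.

Finally, let
\[
\nu=\min\{s_\mu,\mathfrak q+1\},\qquad
\delta=J\sqrt{\frac{\log T}{n}},\qquad
\kappa=\delta+\frac J{\sqrt H}+\frac{\log T}m .
\]
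The three parts of $\kappa$ come from the estimated breakpoints, the estimated betas and the estimated Gram matrix.

\begin{theorem}[Pointwise asymptotic normality]\label{thm:clt}
Fix $x$ in the interior of $\mathcal B$. Let Assumptions~\ref{a:dgp}--\ref{a:pa} hold, together with
\begin{equation}\label{eq:basic}
T^{4/q}/H\to0,\qquad\delta\to0,\qquad(\log T)/m\to0 .
\end{equation}
Then $\Sigma_\varepsilon(x)=O_\P(1/(mT))$, and $\Sigma_f(x)\asymp_\P1/T$ if $x\ne0$. Suppose in addition that either
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $x\neq0$, $\sqrt T\,(J^{-\nu}+\theta)\to0$ and $T/(mH)\to0$; or
\item $x=0$, $\sqrt{mT}\,(J^{-\nu}+\theta)\to0$, $\kappa T/H\to0$ and $1/\Sigma_\varepsilon(0)=O_\P(mT)$.
\end{enumerate}
Then
\[
\sup_{y\in\R}\left|\P\left(\frac{\widehat\mu(x)-\bar\mu_T(x)}{\sqrt{\Sigma_f(x)+\Sigma_\varepsilon(x)}}\le y\right)-\Phi(y)\right|\to0 .
\]
In case (a) the term $\Sigma_\varepsilon(x)$ may be omitted. In case (b), $\Sigma_f(0)=0$ and $\Sigma_\varepsilon(0)\asymp_\P J^d/(nT)$.
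\end{theorem}

\begin{remark}[The hypotheses of CCFW imply ours]
Theorem~4.1 of CCFW takes its rate conditions from the theorem on the infeasible $t$-statistic in their supplement. With $L=\log(nT)$, these include $T^{2(3+d)/q}/H\to0$, $\delta^2\to0$ and $L/m\to0$, which give \eqref{eq:basic}. They also include $LT/(mH)\to0$ when $x\ne0$, and the lower bound on $\Sigma_\varepsilon(0)$ when $x=0$.

CCFW further require $\mathsf R_{\mathtt{CLT}}=o_\P(\sqrt{\Sigma_f+\Sigma_\varepsilon})$ for a deterministic sum $\mathsf R_{\mathtt{CLT}}$ of nonnegative terms. By the first assertion of Theorem~\ref{thm:clt}, each term is then $o(T^{-1/2})$ if $x\neq0$ and $o((mT)^{-1/2})$ if $x=0$. Among the terms are $J^{-\nu}$, $\theta$ and the square roots of
\[
\frac{L\delta}{mH},\qquad
\frac{L^{d+1}\min\{1,J/\sqrt H\}}{mH},\qquad
\frac{L\min\{1,J^d\mathsf R_{\mathtt Q}\}^2}{mH},
\]
where their Gram rate satisfies $J^d\mathsf R_{\mathtt Q}\ge\sqrt{L/m}$. Since $T/H\to\infty$, at the origin these three terms force $\kappa T/H\to0$. Hence (a) or (b) holds, and Theorem~\ref{thm:clt} contains both their Theorem~4.1 and its supplemental version for general $\mathfrak q$.

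Their other rate conditions are not needed. For example, they assume $(nT)^{1/q}L/H\to0$, whereas case (a) places no upper bound on $n$.
\end{remark}

\section{Conclusion}

Selection on estimation noise shifts a portfolio's average noise by only $O(\mathsf B+1/H)$, whatever the width of the portfolio. This fact and a maximal inequality for boxes yield both limit distributions in CCFW. We have not revisited their results on variance estimation, inference uniform in the exposure, or specification testing.

\appendix

\section{First-Step Noise}

Appendices A--C maintain Assumptions~\ref{a:dgp}--\ref{a:pa} and \eqref{eq:basic}, and take $n,T$ large. We use two standard facts about martingale differences $D_j$. Burkholder's inequality gives $\|\sum D_j\|_p^2\le C_p\sum\|D_j\|_p^2$ for $p\ge2$ \citep[Theorem~2.10]{HH}. The inequality of \citet{Lenglart} gives $\sum D_j=O_\P(a)$ whenever the conditional variances sum to $O_\P(a^2)$.

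\subsection{Results}

We have $\sqrt H\,v_{it}=\sum_{s=1}^Ha_s\eta_{i,t-s}$, where the vectors $a_s=H^{-1/2}\varsigma_{i,t-s}K_sS\hA_t^{-1}X_{ts}$ are $\mathcal D_{t-1}$-measurable. The first two lemmas show that this sum has a well-behaved density.

\begin{lemma}[Rolling Windows]\label{l:window}
The eigenvalues of $A_t$ lie in $[c,C]$, and $\max_t|\hA_t-A_t|$ and $\max_{i,t,s}|a_s|$ are $o_\P(1)$. With probability approaching one, $cI\preceq\sum_sa_sa_s^\top\preceq CI$ for all $i,t$.
\end{lemma}

\begin{lemma}[Noise Density]\label{l:density}
Let $G=\sum_sa_s\eta_s$, where the $\eta_s$ are independent copies of $\eta_{11}$ and the $a_s\in\R^d$ are nonrandom with $cI\preceq\sum_sa_sa_s^\top\preceq CI$. If $\max_s|a_s|$ is below a suitable constant, then $\E|G|^q\le C$, and $G$ has a continuously differentiable density $\phi$ with
\[
\phi(y)+|\nabla\phi(y)|\le C(1+|y|)^{-q/2}.
\]
\end{lemma}

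The next lemma is the core of the proof. Part (i) extends \eqref{eq:idea} to a bias that may depend arbitrarily on $\beta$. Fix a compact rectangle $\mathcal C$ inside the interior of $\mathcal B$, with $0$ and $x$ in its own interior, and put $\sigma=H^{-1/2}$. Note that $\theta/\sigma\to0$.

\begin{lemma}[Selection on Noise]\label{l:select}
Let $Z=\beta+b+\sigma G$, where $G$ is as in Lemma~\ref{l:density} and independent of $(\beta,b)$. Suppose that $\beta$ has a density $h$ as in Assumption~\ref{a:dgp}(iii), and that $\P(|b|>\mathsf B)\le C\sigma^{d-1}\theta$.
\begin{enumerate}[label=(\roman*)]
\item Let $k(y)$ be $1$, a coordinate of $y$, or $|y|^2$. Uniformly over Borel sets $\Lambda\subset\mathcal C$,
\[
\E[k(G)\I_\Lambda(Z)]=\E[k(G)]\int_\Lambda h+O(|\Lambda|\,\theta/\sigma).
\]
\item Let $J\sigma\le1$, let $P$ be a box with sides at most $C/J$, and let $u$ be bounded by $C$ and $CJ$-Lipschitz on $P$. Then
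\[
\E\big[(1+|G|^2)\,|(u\I_P)(Z)-(u\I_P)(\beta)|^2\big]\le CJ^{1-d}\sigma .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{l:window}}

The matrix $A_t$ is bounded, and it dominates $c\,\{H^{-1}\sum_s(K\ell\ell^\top)(s/H)\}\otimes I$. The Riemann sum has a positive definite limit, which proves the first claim.

Let $Y_t$ be a centered entry of $\bar f_t\bar f_t^\top$, and put $p=q/2$, $p'=q'/2$ and $\mathcal X_t=\sigma(\xi_s:s\le t)$. By H\"older's inequality, $Y_t$ is bounded in $L_{p'}$ and lies within $C\rho^k$ in that norm of a centered function of $\xi_{t-k},\dots,\xi_{t+k}$. If a centered variable $Y$ has strong mixing coefficient $\alpha$ with a field $\mathcal X$, then $\|\E[Y\mid\mathcal X]\|_p\le6\alpha^{1/p-1/p'}\|Y\|_{p'}$ \citep[Lemma~2.1]{McLeish}. Hence $Y_t-\E[Y_t\mid\mathcal X_{t+k}]$ and $\E[Y_t\mid\mathcal X_{t-2k}]$ decay geometrically in $L_p$, uniformly in $t$. So do the terms of the telescoping series
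\[
Y_t=\sum_{k\in\mathbb Z}\big(\E[Y_t\mid\mathcal X_{t+k}]-\E[Y_t\mid\mathcal X_{t+k-1}]\big).
\]
For each $k$ these terms are martingale differences in $t$. Applying Burkholder's inequality and summing over $k$ shows that an average of $H$ consecutive $Y_t$, with bounded nonrandom weights, has $L_p$ norm at most $CH^{-1/2}$. Therefore $\E\max_t|\hA_t-A_t|^p\le CTH^{-q/4}\to0$. For the same reason, $\max_tH^{-1}\sum_s|f_{t-s}|^2\le C$ with probability approaching one. Also $\max_t|f_t|=O_\P(T^{1/q})=o_\P(\sqrt H)$, so $\max|a_s|=o_\P(1)$.

Put $\omega_s=K_sS\hA_t^{-1}X_{ts}$. The upper bound on $\sum_sa_sa_s^\top$ follows from $H^{-1}\sum_s\omega_s\omega_s^\top\preceq\|K\|_\infty S\hA_t^{-1}S^\top$. For the lower bound, note that $H^{-1}\sum_s\omega_sf_{t-s}^\top=SS^\top=I$. By Cauchy--Schwarz, every unit vector $e$ then satisfies
\[
1\le\frac1H\sum_s(e^\top\omega_s)^2\cdot\frac1H\sum_s|f_{t-s}|^2,
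\]
and the last factor is bounded. \qed

\subsection{Proof of Lemma~\ref{l:density}}

The characteristic function $\varphi$ of $\eta_{11}$ satisfies $|\varphi(y)|^2\le(1+cy^2)^{-1}$. Near zero this holds because the variance is one. Near infinity it holds because the density has an integrable derivative, so that $|\varphi(y)|\le C/|y|$. In between, $|\varphi|$ is continuous and less than one.

Assign the indices $s$ independently and uniformly to $2(d+3)$ groups. The sum of $a_sa_s^\top$ over a group has mean $\sum_sa_sa_s^\top/(2d+6)$. The expected squared deviations, added over all groups, are at most $\sum_s|a_s|^4\le C\max_s|a_s|^2$. If this is small, some assignment gives every group a sum that dominates $cI$. Fix such an assignment. Each group's part of $G$ then has a characteristic function bounded at $z$ by
\[
\prod_{s\text{ in the group}}\big(1+c(a_s^\top z)^2\big)^{-1/2}\le(1+c|z|^2)^{-1/2}.
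\]

Write $G=G_1+G_2$, each half consisting of $d+3$ groups. By Fourier inversion, $G_1$, $G_2$ and $G$ have densities with $C^2$ norm at most $C$. By Burkholder's inequality their $q$th moments are bounded. If $G_1+G_2=y$, one of the halves has length at least $|y|/2$. Splitting the convolution accordingly gives
\[
\phi(y)\le C\,\P(|G_1|\ge|y|/2)+C\,\P(|G_2|\ge|y|/2)\le C(1+|y|)^{-q}.
\]
Finally, $0\le\phi(y+z)\le\phi(y)+\nabla\phi(y)^\top z+C|z|^2$ for all $z$. Minimizing over $z$ gives $|\nabla\phi|^2\le4C\phi$, the inequality of \citet{Glaeser}. \qed

\subsection{Proof of Lemma~\ref{l:select}}

(i) Put $\psi=k\phi$. Conditioning on $(\beta,b)$ gives
\[
\E[k(G)\I_\Lambda(Z)]=\int_\Lambda\sigma^{-d}\,\E\,\psi\Big(\frac{z-\beta-b}{\sigma}\Big)\,dz .
\]
By Lemma~\ref{l:density}, $\psi$ is bounded and $\psi^*(y)=\sup_{|e|\le1}|\nabla\psi(y+e)|\le C(1+|y|)^{2-q/2}$ is integrable. Since $\mathsf B\le\sigma$, deleting $b$ changes the integrand by at most
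\[
\frac{\mathsf B}{\sigma}\int\psi^*(y)\,h(z-\sigma y)\,dy+2\sigma^{-d}\|\psi\|_\infty\,\P(|b|>\mathsf B)\le\frac{C\theta}\sigma .
\]
With $b$ deleted, a change of variables turns the integrand into $\E[k(G)h(z-\sigma G)]$. For $z\in\mathcal C$ we have $|h(z-e)-h(z)|\le C|e|$ for every $e\in\R^d$, because $h$ is bounded everywhere and Lipschitz within a fixed distance of $\mathcal C$. The integrand is thus $\E[k(G)]h(z)+O(\sigma)$, and $\sigma\le\theta/\sigma$.

(ii) By independence, the event $|b|>\mathsf B$ contributes at most $C\sigma^{d-1}\theta\le CJ^{1-d}\sigma$. Off this event, $|Z-\beta|\le\lambda:=\sigma(1+|G|)$. If both points lie in $P$, the squared difference is at most $CJ\lambda$. If exactly one does, then $\beta$ lies within $\lambda$ of $\partial P$, in a set of volume at most $C\lambda(J^{-1}+\lambda)^{d-1}$. Integrating over $\beta$ with $G$ fixed gives at most
\[
CJ^{1-d}\lambda+C\lambda(J^{-1}+\lambda)^{d-1}\le CJ^{1-d}\sigma(1+|G|)^d .
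\]
Multiply by $1+|G|^2$ and take expectations, using $q>d+2$. \qed

\section{Second-Step Portfolios}

\subsection{Results}

\begin{lemma}[Maximal Inequality for Boxes]\label{l:box}
Let $(Y_i,Z_i)\in\R\times\R^d$ be finitely many independent pairs, let $V=\sum_i\E Y_i^2$, and put
\[
D=\sup_{\text{boxes }P}\Big|\sum_i\big\{Y_i\I_P(Z_i)-\E[Y_i\I_P(Z_i)]\big\}\Big| .
\]
Then $\E D^2\le CV$. If $|Y_i|\le C$, then $D\le C(\sqrt{V\log T}+\log T)$ with probability at least $1-T^{-2}$.
\end{lemma}

We apply these lemmas one date at a time, conditionally on $\mathcal D_{t-1}$. Under this conditioning the triples $(\beta_{it},b_{it},v_{it})$ are independent over $i$, and $v_{it}$ is centered and independent of $(\beta_{it},b_{it})$.

Fix $\epsilon>0$; constants may now depend on it. Let $\Omega_t\in\mathcal D_{t-1}$ be the event on which $|\hA_t|\le C$, the coefficients $a_s$ of every asset meet the conditions of Lemma~\ref{l:density}, and $\pi_t\le C\sigma^{d-1}\theta$. By Lemma~\ref{l:window} and Assumption~\ref{a:fs}, the constants can be chosen so that $\P(\bigcap_t\Omega_t)\ge1-\epsilon$ in large samples. On $\Omega_t$, the three choices of $k$ in Lemma~\ref{l:select}(i) give, for bounded Borel functions $u\ge0$ vanishing off $\mathcal C$ and with $\E_t=\E[\,\cdot\mid\mathcal D_{t-1}]$,
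\begin{equation}\label{eq:three}
\E_t\,u(\hb_{it})\asymp\int u,\qquad
\big|\E_t[u(\hb_{it})v_{it}]\big|\le C\theta\int u,\qquad
\E_t\big[u(\hb_{it})|v_{it}|^2\big]\le\frac CH\int u .
\end{equation}
The lemma also applies in dimension one. So each coordinate of $\hb_{it}$ has a conditional density between $c$ and $C$ on the corresponding side of $\mathcal C$.

\begin{lemma}[The Selected Portfolio]\label{l:cell}
There are a nonrandom cube $N\subset\mathcal C$, centered at $x$ with side $C/J$, and events $\Omega_t'\subset\Omega_t$ with $\P(\Omega_t\setminus\Omega_t'\mid\mathcal D_{t-1})\le CT^{-2}$, on which the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\hP_t$ and $P_t$ are boxes in $N$ with sides at least $c/J$. Their corresponding endpoints differ by at most $C\delta/J$.
\item $\widehat\Gamma_t$ and $\Gamma_t(P_t)$ have eigenvalues in $[c,C]$, and they differ by at most $C(\delta+\sqrt{(\log T)/m})$.
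\item $|\hw_{it}|\le C\I_N(\hb_{it})/m$, $\ |w_{it}|\le C\I_N(\beta_{it})/m$, and $\sum_i|\hw_{it}|\le C$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{l:box}}

The indicator of a box is a signed sum of $2^d$ indicators of orthants $\{z:z<y\}$. With independent random signs $\zeta_i$, symmetrization gives, for $p\ge2$,
\[
\|D\|_p\le2^{d+1}\Big\|\sup_y\Big|\sum_i\zeta_iY_i\I(Z_i<y)\Big|\Big\|_p .
\]
Condition on the pairs, so that only finitely many $y$ matter. For fixed $y_2,\dots,y_d$, the sum is a martingale in $y_1$ for the filtration generated by $\{\zeta_i:Z_{i1}<y_1\}$. Its largest absolute value over $y_2,\dots,y_d$ is therefore a submartingale. Doob's inequality lets us set $y_1=\infty$ at the cost of a factor $p/(p-1)\le2$. Repeating this in each coordinate gives
\[
\|D\|_p\le2\cdot4^d\Big\|\sum_i\zeta_iY_i\Big\|_p .
\]
The case $p=2$ is the first claim. For bounded $Y_i$, the moment form of Bernstein's inequality bounds the last norm by $C(\sqrt{pV}+p)$ \citep[Chapter~2]{BLM}. Take $p=2\log T$ and use Markov's inequality, $\P(D>\mathrm e\|D\|_p)\le\mathrm e^{-p}$. \qed

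\subsection{Proof of Lemma~\ref{l:cell}}

(i) Fix a coordinate $l$. Let $\widehat F$ be the empirical distribution function of the $\hb_{it,l}$, and let $F=\E_t\widehat F$. On $\Omega_t$, the function $F$ is continuous and is bi-Lipschitz on a fixed interval with $0$ and $x_l$ in its interior. In particular, $F(0)$ and $F(x_l)$ lie in $[c,1-c]$. By Lemma~\ref{l:box} with $Y_i=1$, we have $\sup|\widehat F-F|\le C\delta/J$ outside an event of conditional probability $T^{-2}$.

Number the sample and reference breakpoints $\widehat\tau_j$ and $\tau_j$, $0\le j\le J^-+J^+$, from left to right. Let $\lambda_j(y)=yj/J^-$ for $j\le J^-$, and $\lambda_j(y)=y+(1-y)(j-J^-)/J^+$ otherwise. Ties have probability zero, so
\[
\widehat F(\widehat\tau_j)=\lambda_j(\widehat F(0))+O(1/n),\qquad F(\tau_j)=\lambda_j(F(0)).
\]
Each $\lambda_j$ is $1$-Lipschitz. Hence $|F(\widehat\tau_j)-F(\tau_j)|\le C\delta/J=o(1/J)$, while $F(\tau_{j+1})-F(\tau_j)\asymp1/J$. It follows that $x_l$ lies in an interval $[\widehat\tau_j,\widehat\tau_{j+1})$ other than the first or last. The values of $F$ at $\widehat\tau_j,\widehat\tau_{j+1},\tau_j,\tau_{j+1}$ are all within $C/J$ of $F(x_l)$. Inverting $F$ near $x_l$ proves (i) and determines $N$.

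(ii) On $N$ the vector $r$ is bounded. For a box $P\subset N$ with sides at least $c/J$, \eqref{eq:three} shows that $\Gamma_t(P)$ is comparable to $J^d\int_Prr^\top$. After rescaling, this is the Gram matrix of the monomials on a box with sides at least $c$ inside a fixed cube. By compactness its eigenvalues lie in $[c,C]$. Next, \eqref{eq:three} and (i) give
\[
|\Gamma_t(\hP_t)-\Gamma_t(P_t)|\le CJ^d|\hP_t\triangle P_t|\le C\delta .
\]
Lemma~\ref{l:box}, applied to the entries of $(rr^\top\I_N)(\hb_{it})$ with $V\le Cm$, gives $|\widehat\Gamma_t-\Gamma_t(\hP_t)|\le C\sqrt{(\log T)/m}$ outside an event of conditional probability $CT^{-2}$. Both errors tend to zero, which proves (ii).

(iii) By (ii), $|\hw_{it}|\le C\I_{\hP_t}(\hb_{it})/m$ and $|w_{it}|\le C\I_{P_t}(\beta_{it})/m$. The number of assets in $\hP_t$ is $m$ times a diagonal entry of $\widehat\Gamma_t$, and so is at most $Cm$. \qed

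\section{Stochastic Linearization}

\subsection{Result}

Write $\E_t'Y=\E_t[Y\I_{\Omega_t'}]$. The next lemma bounds the noise retained by the selected portfolio, and at the origin it compares the actual and reference weights.

\begin{lemma}[Portfolio Noise]\label{l:noise}
Let $g$ be a $\mathcal D_{t-1}$-measurable real function on $\mathcal B$ that is bounded by $C$ and $C$-Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item $\E_t'\big|\sum_i\hw_{it}g(\hb_{it})v_{it}\big|^2\le C\{\theta^2+1/(mH)\}$.
\item If $x=0$ and $\kappa\le1$, then $\Delta_{it}=\hw_{it}g(\hb_{it})-w_{it}g(\beta_{it})$ satisfies
\[
\E_t'\sum_i\Delta_{it}^2\le\frac{C\kappa}m,\qquad
\E_t'\Big|\sum_i\Delta_{it}v_{it}\Big|^2\le C\Big(\theta^2+\frac\kappa{mH}\Big).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{l:noise}}

Work on $\Omega_t$ and suppress the date on the variables. The function $u=rg$ is bounded and $CJ$-Lipschitz on $N$. For any $\mathcal D_{t-1}$-measurable Borel set $\Lambda\subset N$,
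\begin{equation}\label{eq:sup}
\E_t\sup_{\text{boxes }Q}\Big|\sum_i(u\I_{\Lambda\cap Q})(\hb_i)\,v_i^\top\Big|^2\le C\Big(m^2\theta^2+\frac{n|\Lambda|}H\Big).
\end{equation}
Indeed, the second bound in \eqref{eq:three}, applied to positive and negative parts, shows that each sum has mean $O(n\theta|N|)=O(m\theta)$. The centered sums are handled entry by entry with Lemma~\ref{l:box}, where $V\le Cn|\Lambda|/H$ by the third bound in \eqref{eq:three}.

On $\Omega_t'$ we have $m\hw_ig(\hb_i)=\widehat\gamma^\top(u\I_{\hP})(\hb_i)$, where $\widehat\gamma=\widehat\Gamma^{-1}r(x)$ is bounded. Thus \eqref{eq:sup} with $\Lambda=N$ proves (i).

For (ii), recall that the reference cell $P$ is now $\mathcal D_{t-1}$-measurable. Put $\gamma=\Gamma(P)^{-1}r(0)$, so that $|\widehat\gamma-\gamma|^2\le C\kappa$ on $\Omega_t'$. Then
\[
m\Delta_i=\widehat\gamma^\top Y_{1i}+\widehat\gamma^\top Y_{2i}+(\widehat\gamma-\gamma)^\top Y_{3i},
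\]
where
\[
Y_{1i}=(u\I_{\hP}-u\I_P)(\hb_i),\qquad
Y_{2i}=(u\I_P)(\hb_i)-(u\I_P)(\beta_i),\qquad
Y_{3i}=(u\I_P)(\beta_i).
\]

\noindent\textit{Breakpoints.} Let $\Lambda$ be the part of $N$ within $C\delta/J$ of $\partial P$. It has volume at most $C\delta J^{-d}$, and on $\Omega_t'$ it contains $\hP\triangle P$. There $Y_{1i}=(u\I_{\Lambda\cap\hP}-u\I_{\Lambda\cap P})(\hb_i)$, so \eqref{eq:three} and \eqref{eq:sup} give
\[
\E_t'\sum_i|Y_{1i}|^2\le Cm\delta,\qquad
\E_t'\Big|\sum_iY_{1i}v_i^\top\Big|^2\le C\Big(m^2\theta^2+\frac{m\delta}H\Big).
\]

\noindent\textit{Betas.} The terms $Y_{2i}v_i^\top$ are conditionally independent. Their means add up to $O(m\theta)$ by \eqref{eq:three}, because $(u\I_P)(\beta_i)v_i^\top$ is centered. Since $J\sigma\le\kappa\le1$, Lemma~\ref{l:select}(ii) gives
\[
\E_t\sum_i|Y_{2i}|^2\le CmJ\sigma,\qquad
\E_t\Big|\sum_iY_{2i}v_i^\top\Big|^2\le C\Big(m^2\theta^2+\frac{mJ\sigma}H\Big).
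\]

\noindent\textit{Gram matrix.} The terms $Y_{3i}v_i^\top$ are conditionally independent and centered, and $\beta_i$ has a bounded density. Hence $\E_t\sum_i|Y_{3i}|^2\le Cm$ and $\E_t|\sum_iY_{3i}v_i^\top|^2\le Cm/H$.

Multiply the last two bounds by $C\kappa$, add the three contributions, and divide by $m^2$. \qed

\section{Limit Theorems}

\subsection{Proof of Theorem~\ref{thm:cons}}

Let $\bar\varepsilon_{jt}$ be the mean error in cell $j$. The true betas of the assets in the cell containing $x$ are within $o_\P(1)$ of $x$, uniformly in $x$ and $t$. Therefore, with $\mu_t$ uniformly Lipschitz as in Assumption~1 of CCFW, which is part of the model throughout,
\[
\sup_{x\in\mathcal B}|\widehat\mu(x)-\bar\mu_T(x)|
\le C\,|\avg\tf_t|+o_\P(1)\avg(1+|\tf_t|)+\avg\max_j|\bar\varepsilon_{jt}| .
\]
The first term is a martingale average of order $T^{-1/2}$, and the second is $o_\P(1)$. Consider the $\mathcal F_{t-1}$-measurable event that every cell at date $t$ holds at least $n_{\min}$ assets. On it there are at most $n$ cells, and Burkholder's inequality gives
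\[
\E\big[\max_j|\bar\varepsilon_{jt}|^q\mid\mathcal F_{t-1}\big]\le Cn\,n_{\min}^{-q/2}\to0 .
\]
By Markov's inequality the third term is also $o_\P(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

By bounded convergence, $\P(\max_{i,t}|b_{it}|>\mathsf B)=\E\pi_T\to0$. So the event on which all $\Omega_t'$ occur and $\max|b_{it}|\le\mathsf B$ has probability at least $1-\epsilon-o(1)$. As $\epsilon$ is arbitrary, it suffices to prove each $O_\P$ or $o_\P$ bound on this event. There, by Markov's inequality, $\avg Y_t=O_\P(a)$ whenever $Y_t\ge0$ and $\E_t'Y_t\le a$ for all $t$.

\medskip\noindent\textit{Step 1: Variances.}
The claim about $\Sigma_f$ is immediate from Assumption~\ref{a:dgp}(iv). For row vectors $c_{it}$, set to zero outside the sorted sample, the coefficient of $\varepsilon_{it}$ in $\sum_{i,t}c_{it}U_{it}$ is $\widetilde c_{it}=H^{-1}\sum_sK_s\,c_{i,t+s}X_{t+s,s}$. By Jensen's inequality,
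\begin{equation}\label{eq:jensen}
\sum_{i,t}\widetilde c_{it}^{\,2}\le\|K\|_\infty\sum_{i,t}c_{it}\hA_tc_{it}^\top\le C\sum_{i,t}|c_{it}|^2 .
\end{equation}
Lemma~\ref{l:cell}(iii) gives $|w_{it}|\le C/m$ and $\E_t'\sum_iw_{it}^2\le C/m$. Taking $c_{it}=w_{it}\nabla\mu_t(\beta_{it})^\top SA_t^{-1}$, we have $W_{it}=w_{it}-\widetilde c_{it}$, and hence
\begin{equation}\label{eq:W}
\Sigma_\varepsilon(x)=O_\P\Big(\frac1{mT}\Big),\qquad
\max_{i,t}|W_{it}|\le\frac Cm\Big(1+\max_t|f_t|\Big)=O_\P\Big(\frac{T^{1/q}}m\Big).
\end{equation}

\medskip\noindent\textit{Step 2: Expansion.}
For $\hb_{it}\in N$, a Taylor expansion of $M_t$ about $\hb_{it}$ gives
\[
R_{it}=M_t(\hb_{it})+\varepsilon_{it}-\nabla\mu_t(\hb_{it})^\top v_{it}-\tf_t^\top v_{it}
+O\big((1+|\tf_t|)\mathsf B+|v_{it}|^2\big).
\]
Multiply by $\hw_{it}$, sum over $i$ and average over $t$. On $N$, the function $M_t$ is within $C(1+|\tf_t|)J^{-\nu}$ of a polynomial of degree at most $\mathfrak q$. The weights reproduce that polynomial and have bounded absolute sum, so the first term becomes $\avg M_t(x)+O_\P(J^{-\nu})$. The remainder contributes $O_\P(\theta)$, because $\E_t'\sum_i|\hw_{it}||v_{it}|^2\le C/H$ by \eqref{eq:three}.

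The variables $\tf_t^\top\sum_i\hw_{it}v_{it}$ are martingale differences for $\mathcal F_t$. By Lemma~\ref{l:noise}(i) with $g=1$ and Lenglart's inequality, their average is $O_\P(T^{-1/2}\{\theta+(mH)^{-1/2}\})$. Altogether,
\begin{equation}\label{eq:exp}
\begin{split}
\widehat\mu(x)-\bar\mu_T(x)={}&\avg x^\top\tf_t+\avg\sum_i\hw_{it}\varepsilon_{it}
-\avg\sum_i\hw_{it}\nabla\mu_t(\hb_{it})^\top v_{it}\\
&+O_\P(J^{-\nu}+\theta)+o_\P\big((mT)^{-1/2}\big).
\end{split}
\end{equation}

\medskip\noindent\textit{Step 3: The case $x\ne0$.}
The variables $\sum_i\hw_{it}\varepsilon_{it}$ are martingale differences for $\mathcal E_\infty\vee\mathcal F_t$, with conditional variances at most $C\sum_i\hw_{it}^2\le C/m$. So the second term in \eqref{eq:exp} is $O_\P((mT)^{-1/2})$. The third is $O_\P(\theta+(mH)^{-1/2})$ by Lemma~\ref{l:noise}(i), applied to each partial derivative of $\mu_t$. Under (a), therefore,
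\[
\widehat\mu(x)-\bar\mu_T(x)=\avg x^\top\tf_t+o_\P(T^{-1/2}).
\]
The $x^\top\tf_t$ are martingale differences for $\mathcal G_t$. Their fourth moments are bounded, which gives the Lindeberg condition, and their average conditional variance tends in probability to a positive constant. These are the hypotheses of the martingale central limit theorem \citep[Corollary~3.1]{HH}, so $\avg x^\top\tf_t/\sqrt{\Sigma_f(x)}$ is asymptotically standard normal. By \eqref{eq:W}, $\Sigma_\varepsilon(x)/\Sigma_f(x)=o_\P(1)$, so either normalization may be used.

\medskip\noindent\textit{Step 4: The case $x=0$.}
The first term in \eqref{eq:exp} vanishes, and (b) implies $\kappa\to0$. Three replacements turn the next two terms into \eqref{eq:lead}.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Replacing $\hw_{it}\varepsilon_{it}$ by $w_{it}\varepsilon_{it}$ costs $O_\P(\sqrt{\kappa/(mT)})$. This follows from the martingale argument of Step 3 and the first bound of Lemma~\ref{l:noise}(ii) with $g=1$.
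\item Replacing $\hw_{it}\nabla\mu_t(\hb_{it})$ by $w_{it}\nabla\mu_t(\beta_{it})$ costs $O_\P(\theta+\sqrt{\kappa/(mH)})$, by the second bound applied to each partial derivative of $\mu_t$.
\item Replacing $v_{it}=S\hA_t^{-1}U_{it}$ by $SA_t^{-1}U_{it}$ then costs $o_\P((mT)^{-1/2})$. The coefficients $c_{it}=w_{it}\nabla\mu_t(\beta_{it})^\top S(\hA_t^{-1}-A_t^{-1})$ are $\mathcal E_\infty$-measurable, and $\sum_{i,t}|c_{it}|^2=o_\P(T/m)$ by Lemma~\ref{l:window}. By \eqref{eq:jensen}, the difference is centered with variance $o_\P(1/(mT))$ given $\mathcal E_\infty$.
\end{enumerate}
Under (b) all three costs are $o_\P((mT)^{-1/2})$, as is the remainder in \eqref{eq:exp}. The lower bound on $\Sigma_\varepsilon(0)$ now gives
\[
\frac{\widehat\mu(0)-\bar\mu_T(0)}{\sqrt{\Sigma_\varepsilon(0)}}
=\frac{\sum_{i,t}\varsigma_{it}W_{it}\,\eta_{it}}{\big(\sum_{i,t}\varsigma_{it}^2W_{it}^2\big)^{1/2}}+o_\P(1).
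\]
Given $\mathcal E_\infty$, the fraction on the right is a standardized sum of i.i.d.\ shocks with fixed coefficients. By the Berry--Esseen inequality and \eqref{eq:W}, its conditional distribution function differs from $\Phi$ by at most
\[
\frac{C\max_{i,t}|W_{it}|}{(T-H)\sqrt{\Sigma_\varepsilon(0)}}=O_\P\Big(\frac{T^{1/q}}{\sqrt{mT}}\Big)=o_\P(1).
\]
Bounded convergence removes the conditioning. In both cases the convergence of distribution functions is uniform, because $\Phi$ is continuous. \qed

\end{document}
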